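# Distribution-free adaptive estimation of the spectrum of a weakly or strongly dependent linear process

Claude

*Autonomous unpublished manuscript*

**Keywords:** Linear processes, Long range dependence, Heavy tails, Spectral density, Adaptive estimation.

**AMS Subject Classification:** 62G05, 62G35, 62M15

## Abstract

We estimate the spectrum of a linear process, up to a constant factor, when nothing is known about the law of its innovations. The loss is a truncated weak $L^2$ distance between log-spectra. For ARMA equations of unknown order $k$ with i.i.d. innovations, one estimator, tuned only by the confidence level, has loss $O(k\log(n)/n)$ at that level. The bound is uniform over all positions of the roots and all atomless innovation laws, and needs no moment. For $2\le k\le n^{1-\epsilon}$ it matches a lower bound for Gaussian innovations. It follows from an oracle inequality that holds for every data sequence. Up to logarithms, the same estimator attains the Gaussian rates for fractional processes with finitely many poles and zeros at unknown frequencies. For this, either the innovations have finite variance, or they are symmetric and the process starts at rest. No efficient algorithm is given.

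## 1 Introduction

Let $X_1,\dots,X_n$ be real observations satisfying

$$\Phi(B)X_t=\mu+\Theta(B)\epsilon_t,\qquad k<t\le n. \tag{1.1}$$

Here $B$ is the backshift operator, $\mu$ is a constant, the $\epsilon_t$ are i.i.d., and $\Phi,\Theta$ are nonzero polynomials of degree at most $k$. We assume nothing about the roots or the initial values. The equation may thus be noncausal, noninvertible, integrated or explosive. Its spectrum is, up to a constant factor,

$$f(x)=|\Theta(e^{ix})/\Phi(e^{ix})|^2 .$$

More generally, the spectrum of a linear process is the squared modulus of its transfer function. The standard example of strong dependence is the fractional spectrum $|1-e^{ix}|^{-2d}f^*(x)$, with $f^*$ smooth and positive.

Soulier (2001) showed that for a Gaussian fractional process with $|d|<1/2$, the rate at which $\log f$ can be estimated does not depend on $d$. He also proved an oracle inequality for regression on the tapered log-periodogram. This paper asks how much of that insensitivity comes from Gaussianity and from the special form of the singularity. For ARMA equations we show that neither the law of the noise nor the position of the roots can worsen the minimax rate.

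The earlier results we know of restrict both. Comte (2001) treats Gaussian sequences. Neumann (1996) obtains adaptive rates for non-Gaussian series under conditions on cumulants of all orders. Log-periodogram regression for linear processes requires moments and regularity of the innovation law (Velasco, 2000; Hurvich, Moulines and Soulier, 2002). For infinite variance, Klüppelberg and Mikosch (1993, 1994) studied the periodogram and its self-normalized version, and Mikosch et al. (1995) and Kokoszka and Taqqu (1996) studied Whittle's estimator. These are limit theorems for a fixed model with stable or asymptotically stable innovations. Recent non-asymptotic bounds for ARMA models, such as those of Stamouli, Ziemann and Pappas (2024), assume stability and identifiability. Ostrovskii (2024) obtains bounds free of conditions on the roots in a different problem, the recovery of a solution of an unknown recurrence from Gaussian white noise.

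Let $|E|$ denote Lebesgue measure on the circle, normalized to total mass one, and let $\|\cdot\|$ be the associated $L^2$ norm. Our loss is

$$\ell(f,h)=\sup_{0<\eta\le1}\ \eta^2\,\big|\{x:|\log f(x)-\log h(x)|>\eta\}\big|\ \le 1.$$

So $\ell\le\rho$ means that, for every $\eta\le 1$, the error on the log-spectrum exceeds $\eta$ on a fraction at most $\rho/\eta^2$ of the frequencies. This is weaker than Soulier's quadratic loss, but integration over $\eta$ gives

$$\ell\le\big\|\,|\log(f/h)|\wedge M\big\|^2\le \ell\,\{M^2+\log(1/\ell)\},\qquad M\ge1 .$$

We also have $\ell(f,h)\le4\ell(f,g)+4\ell(g,h)$. Without moments the level of the spectrum has no meaning, so we put $\bar\ell(\hat f,f)=\inf_{a>0}\ell(\hat f,af)$.

Throughout, $n\ge16$, and $C,c$ denote positive numerical constants that may change from line to line. The following result is proved in section 6.

**Theorem 1**

*(i) Let $\delta\in(0,1)$ and $n\ge C/\delta$. There is an estimator $\hat f$, depending only on $\delta$ and the data, such that for every $k\ge1$ and every model (1.1) with i.i.d. innovations,*

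$$\mathbb P\Big(\bar\ell(\hat f,f)>C\delta^{-5}\,\frac{k\log n}{n}\Big)\le\delta+\mathbb P(\epsilon_1=\epsilon_2)^{n/4}. \tag{1.2}$$

*(ii) Let $2\le k\le n$. For every estimator $\hat f$ there is a causal invertible Gaussian ARMA$(k,k)$ process, with spectral density $1\le f\le3$, such that*

$$\mathbb P\Big(\bar\ell(\hat f,f)\ge c\,\frac{k\log(en/k)}{n}\Big)\ge\frac12. \tag{1.3}$$

**Remark** The last term in (1.2) vanishes for atomless laws. Some such term is needed, since the innovations could all be zero. Fix $\delta<1/2$ and $\epsilon>0$, and let $2\le k\le n^{1-\epsilon}$. The theorem says that the minimax rate at level $\delta$, over all roots and all atomless laws, is $k\log(n)/n$. Up to a constant, weakly dependent Gaussian processes are already the hardest case.

## 2 Estimation by whitening

Let $N$ be the largest power of two with $2N\le n$, so that $N>n/4$. For $j\in\mathbb Z_N$ put $x_j=2\pi j/N$, $z_j=e^{ix_j}$ and

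$$d_j=(8\pi N)^{-1/2}\sum_{t=1}^N(X_t-X_{t+N})z_j^t .$$

Taking the difference removes $\mu$ and makes the innovations symmetric.

For $y\in\mathbb C^{\mathbb Z_N}$, let $\|y\|_2$ be the Euclidean norm and define

$$(\nabla y)_j=y_j-y_{j+1},\qquad \|y\|_{D,i}^2=\sum_{|j|<D}\Big(1-\frac{|j|}D\Big)|y_{i+j}|^2 .$$

Applying $\nabla$ to a discrete Fourier transform amounts to multiplying the series by $\chi_t=1-e^{2i\pi t/N}$. This is the taper of Hurvich and Chen (2000), which Soulier (2001) uses.

Fix $\tau\ge1$. We call $u\in\mathbb C^{\mathbb Z_N}$ *$\tau$-white* if

$$\max_j|u_j|\le\tau\quad\text{and}\quad\big|\,\|\nabla u\|_{D,i}-\sqrt D\,\big|\le\tau\quad\text{for all } i\in\mathbb Z_N,\ D\in\{1,2,4,\dots,N/2\}. \tag{2.1}$$

A *representation* of the data consists of an integer $1\le k\le N$, complex polynomials $\Phi\ne0$, $\Theta\neq0$ and $P$ of degree at most $k$, a $\tau$-white vector $u$ and a vector $r$, such that

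$$\Phi(z_j)\,d_j=\Theta(z_j)(u_j+r_j)+P(z_j),\qquad j\in\mathbb Z_N. \tag{2.2}$$

Its *spectrum* is $|\Theta/\Phi|^2$ and its *cost* is $\Gamma=k\tau^2+\|r\|_2^2$. Representations always exist, since $u_j=(-1)^j/2$ is $\tau$-white.

The estimator $\hat f_\tau$ is the spectrum of a representation whose cost is within 1 of the infimum. All these conditions are semialgebraic, so the choice can be made measurable (van den Dries, 1998, chapter 6).

**Theorem 2** *Let $\tau\ge1$ and let $X_1,\dots,X_n$ be any real numbers. For every representation of these data, with spectrum $h$ and cost $\Gamma$,*

$$\ell(\hat f_\tau,h)\le C\,\Gamma/n .$$

**Remarks**

- The theorem involves no probability. It says that two filters of low order that both whiten the same record have nearly the same modulus. To apply it, one only has to check (2.1) for the noise, and the dependence of the process plays no part in that check.
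- The taper acts on the residuals, not on the data. This is why a taper of order one suffices for poles and zeros of any order.
- The term $P$ is the transient used in frequency domain identification (Pintelon, Schoukens and Vandersteen, 1997). Selecting the simplest spectrum whose residuals pass a multiscale test is in the spirit of Davies and Kovac (2004).

## 3 Adaptive estimation

Put $\xi_t=\epsilon_t-\epsilon_{t+N}$ for $1\le t\le N$, and

$$s_n^2=\frac1{4N}\sum_{t=1}^N|\chi_t|^2\xi_t^2 .$$

This unobserved quantity takes the place of the innovation variance. For i.i.d. innovations with variance $\sigma^2$ it tends to $\sigma^2$ in probability, with error $O_P(n^{-1/2})$ if the fourth moment is finite.

We now allow the ARMA equation to hold only approximately:

$$\Phi(B)X_t=\mu+\Theta(B)(\epsilon_t+\zeta_t),\qquad k<t\le n. \tag{3.1}$$

Let $\Omega_\tau$ be the event that $s_n>0$ and that

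$$\ell\Big(\hat f_\tau,\ \frac{s_n^2}{2\pi}\Big|\frac\Theta\Phi\Big|^2\Big)\le\frac Cn\Big\{k\tau^2+s_n^{-2}\sum_{t=1}^{2N}|\zeta_t|^2\Big\} \tag{3.2}$$

for all $k\ge1$, all nonzero $\Phi,\Theta$ of degree at most $k$, and all $\mu$ and $\zeta$ satisfying (3.1). These may be complex and may depend on the data.

**Theorem 3** *There is a numerical constant $C_0$ with the following properties.*

*(a) Let $\epsilon_1,\dots,\epsilon_n$ be i.i.d., $\delta\in(0,1)$, $n\ge C_0/\delta$ and $\tau^2=C_0\delta^{-5}\log n$. Then*

$$\mathbb P(\Omega_\tau)\ge1-\delta-\mathbb P(\epsilon_1=\epsilon_2)^N.$$

*(b) Let the law of $(\epsilon_1,\dots,\epsilon_n)$ be invariant under sign changes of the coordinates, let $\Lambda\ge1$ and let $\tau^2=C_0\Lambda\log^2n$. Then*

$$\mathbb P(\Omega_\tau)\ge\mathbb P\Big(0<N^{-1}\sum_{t=1}^N\xi_t^4\le\Lambda s_n^4\Big)-N^{-1}.$$

Part (b) allows any dependence among the $|\epsilon_t|$. It covers GARCH and long memory stochastic volatility innovations with symmetric noise and bounded empirical kurtosis.

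We next consider nonparametric models. Let $\psi\neq0$ belong to the Hardy space $H^2$ of the unit disk and have real coefficients. Let $\Phi_0,\Theta_0$ be nonzero polynomials of degree at most $k$, where $k\ge1$, and suppose that

$$\Phi_0(B)X_t=\mu+\Theta_0(B)\psi(B)\epsilon_t,\qquad k<t\le n. \tag{3.3}$$

We assume one of the following.

- **(V)** $(\epsilon_t)_{t\in\mathbb Z}$ is i.i.d. and centered, with variance $\sigma^2\in(0,\infty)$.
- **(S)** $(\epsilon_t)_{t\ge1}$ is i.i.d., symmetric and not almost surely zero, and $\epsilon_t=0$ for $t\le0$.

Condition (S) involves no moment. Put $f_n=(s_n^2/2\pi)|\Theta_0\psi/\Phi_0|^2$. Let $e_m(\psi)$ be the infimum of $\|\psi R-1\|$ over all ratios $R$ of nonzero polynomials of degree at most $m$ such that $\psi R\in H^2$.

**Corollary 3.1** *Assume (3.3) and either (V) or (S), and take $\tau$ as in Theorem 3(a). With probability at least $1-2\delta-o(1)$,*

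$$\ell(\hat f_\tau,f_n)\le C\delta^{-5}\inf_{m\ge0}\Big\{e_m(\psi)^2+\frac{(k+m)\log n}n\Big\}.$$

*The term $o(1)$ depends only on $n$ and the law of $\epsilon_1$. Under (S) it is at most $\mathbb P(\epsilon_1=\epsilon_2)^N+8/N$.*

**Corollary 3.2** *Suppose in addition that*

$$\psi(z)=g(z)\prod_{j=1}^J(1-a_jz)^{\gamma_j},\qquad|a_j|\le1,\quad0<\gamma_j<1,$$

*where $g(z)=\sum_{m\ge0}g_mz^m$ satisfies $|g|\ge1$ on the unit disk. If $\sum_m(1+m)^{2\beta}|g_m|^2\le L^2$ with $\beta>1/2$, then with the same probability*

$$\ell(\hat f_\tau,f_n)\le C(\beta,L)\,\delta^{-5}\Big\{\Big(\frac{\log n}n\Big)^{\frac{2\beta}{2\beta+1}}+\frac{k\log n+J\log^3n}n\Big\}.$$

*If instead $\sum_me^{2\beta m}|g_m|^2\le L^2$ with $\beta>0$, the first term in braces can be replaced by $\log^2(n)/n$.*

Integer exponents can be put into $\Phi_0$ and $\Theta_0$. The corollary therefore covers poles and zeros of any real order, stationary or not, whose number and frequencies are unknown. Soulier's classes correspond to $J\le1$ and $a_1=1$, with $g$ a multiple of the outer factor of $f^*$. On those classes his Gaussian bounds are sharper by logarithmic factors and hold for a stronger loss. Ours need only (V) or (S).

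## 4 Conclusion

The shape of an ARMA spectrum can be estimated at the Gaussian minimax rate, in the loss $\ell$ and at a fixed confidence level, whatever the roots and whatever the atomless law of the innovations. The proof separates the dependence, which is handled by an algebraic argument, from the randomness, which concerns only white noise. We leave three questions open.

- The minimization defining $\hat f_\tau$ is not convex. Can (1.2) be attained in polynomial time?
- What is the best dependence on $\delta$? We have not tried to optimize it.
- Can the logarithm in the first term of Corollary 3.2 be removed under (V) or (S)?

## 5 Technical material

We use the following standard facts. Let $\omega$ be a vector of independent uniform signs, let $M$ be a real matrix with zero diagonal, and let $y>0$. Each of the three inequalities below holds with probability at least $1-2e^{-y}$:

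$$\Big|\sum_a b_a\omega_a\Big|\le\|b\|_2\sqrt{2y}\qquad(b\text{ real}), \tag{5.1}$$

$$|\omega^TM\omega|\le C\big(\|M\|_F\sqrt y+\|M\|_{op}\,y\big), \tag{5.2}$$

$$|\omega^TM\omega|\le C\|M\|_{2,1}\sqrt y,\qquad \|M\|_{2,1}^2:=\sum_a\Big(\sum_b|M_{ab}|\Big)^2. \tag{5.3}$$

The first is Hoeffding's inequality. The second is the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1). For the third, let $\omega'$ be an independent copy of $\omega$. Decoupling (ibid., Theorem 6.1.1), followed by conditioning on $\omega'$, gives

$$\mathbb Ee^{\lambda\omega^TM\omega}\le\mathbb Ee^{4\lambda\omega^TM\omega'}\le e^{8\lambda^2\|M\|_{2,1}^2}.$$

Finally, comparison with the binomial law (Hoeffding, 1963, Theorem 4) shows that a hypergeometric variable $\nu$ satisfies

$$\mathbb Ee^\nu\le\exp\{(e-1)\mathbb E\nu\}. \tag{5.4}$$

### 5.1 Proof of Theorem 2

**Lemma 5.1** *Let $A\ne0$, $A'$ and $Q$ be polynomials of degree at most $K$, where $K\ge1$. Put $G=(|A|^2+|A'|^2)^{1/2}$ on the circle. Let $b_j=Q(z_j)/G(z_j)$ if $G(z_j)>0$, and $b_j=0$ otherwise. Then for every $M>0$,*

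$$\|\nabla b\|_2^2\le C\big\{KM^2+\|(|b|-M)_+\|_2^2\big\}.$$

**Proof of Lemma 5.1** It is enough to treat $v=\operatorname{Re}b$. For all but at most two real $y$, the function $(\operatorname{Re}Q)^2-y^2G^2$ is a nonzero trigonometric polynomial of degree at most $2K$. It then has at most $4K$ zeros, and $G$ has at most $K$ zeros. If $y$ lies strictly between $v_j$ and $v_{j+1}$, one of these $5K$ points lies in the closed arc $[x_j,x_{j+1}]$. This happens for at most $10K$ indices $j$.

Let $v^M$ be $v$ clipped to $[-M,M]$. Integrating the count over $y\in[-M,M]$ gives $\sum_j|\nabla v^M_j|\le20KM$. Hence $\|\nabla v^M\|_2^2\le40KM^2$. Since $|v-v^M|\le(|b|-M)_+$, the lemma follows. ∎

Consider two representations of the same data, the second marked by primes. We show that

$$\ell(h,h')\le C(\Gamma+\Gamma')/N. \tag{5.5}$$

This proves the theorem, because the representation defining $\hat f_\tau$ has cost at most $\Gamma+1\le2\Gamma$.

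Put $K=k+k'$, $A=\Theta\Phi'$, $A'=\Theta'\Phi$ and $Q=\Phi P'-\Phi'P$. Then $h/h'=|A/A'|^2$. Eliminating $d_j$ from (2.2) gives

$$A(z_j)(u_j+r_j)-A'(z_j)(u'_j+r'_j)=Q(z_j).$$

Let $\alpha,\alpha',b$ be the values of $A/G$, $A'/G$, $Q/G$ at the points $z_j$, set to zero where $G$ vanishes. Then

$$b=\alpha(u+r)-\alpha'(u'+r'),\qquad|\alpha|,|\alpha'|\le1,\qquad|b|\le2\tau+|r|+|r'|.$$

Lemma 5.1 with $M=1$ gives $\|\nabla\alpha\|_2^2+\|\nabla\alpha'\|_2^2\le CK$. With $M=2\tau$ it gives $\|\nabla b\|_2^2\le C(\Gamma+\Gamma')$.

Let $\rho=\alpha\nabla u-\alpha'\nabla u'$. By the product rule for differences,

$$\rho_j=\nabla b_j-\nabla(\alpha r-\alpha'r')_j-u_{j+1}\nabla\alpha_j+u'_{j+1}\nabla\alpha'_j .$$

Therefore

$$\|\rho\|_2^2\le C(\Gamma+\Gamma'). \tag{5.6}$$

Fix $\eta\in(0,1]$ and let $E=\{|A|^2>e^\eta|A'|^2\}$. By symmetry, (5.5) follows once we show that $\eta^2N|E|\le C(\Gamma+\Gamma')$.

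Let $D$ be the least power of two with $\sqrt D\ge16\tau/\eta$, so that $D\le512\tau^2/\eta^2$. If $D>N/2$, then $\eta^2N\le1024\tau^2$ and we are done. Assume $D\le N/2$.

When $x_j\in E$ we have $|\alpha_j|\ge a$ and $|\alpha'_j|\le a'$, where $a^2=e^\eta/(1+e^\eta)$ and $a'^2=1-a^2$. Moreover $a-a'=\tanh(\eta/2)/(a+a')\ge\eta/4$. Call $i$ *interior* if $x_{i+j}\in E$ for all $|j|<D$. For such $i$, (2.1) gives

$$\|\rho\|_{D,i}\ge a(\sqrt D-\tau)-a'(\sqrt D+\tau)\ge\eta\sqrt D/4-2\tau\ge\eta\sqrt D/8 .$$

Since $\sum_i\|\rho\|_{D,i}^2=D\|\rho\|_2^2$, there are at most $64\|\rho\|_2^2/\eta^2$ interior indices.

On the other hand, $E$ is the whole circle or a union of at most $2K$ arcs. So there are at least $N|E|-4KD$ interior indices. Thus

$$\eta^2N|E|\le2048K\tau^2+64\|\rho\|_2^2,$$

and (5.6) completes the proof. ∎

### 5.2 The tapered periodogram of an arbitrary noise

**Proposition 5.1** *Let $\xi\in\mathbb R^N$ be a random vector whose law is invariant under sign changes of the coordinates. Put*

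$$\hat\xi_j=\sum_t\xi_tz_j^t,\qquad S^2=\sum_t|\chi_t|^2\xi_t^2,\qquad u=\hat\xi/S .$$

*(a) Suppose the law is also invariant under permutations. Let $\delta\in(0,1)$, $N\ge C/\delta$ and $\tau^2\ge C\delta^{-5}\log N$. Given $\xi\ne0$, with probability at least $1-\delta$ we have $S^2\ge c\delta^2\|\xi\|_2^2$ and $u$ is $\tau$-white.*

*(b) Let $\Lambda\ge1$ and $\tau^2\ge C\Lambda\log^2N$. The probability that $0<N\sum_t\xi_t^4\le\Lambda S^4$ and $u$ is not $\tau$-white is at most $1/N$.*

**Proof of Proposition 5.1** Normalize so that $\|\xi\|_2=1$. We may write $\xi_t=\omega_t|\xi_t|$ with uniform signs independent of the magnitudes. We apply (5.1)–(5.3) conditionally on the magnitudes, with $y=C\log N$. There are $O(N^2)$ applications, so all of them hold outside an event of probability $1/N$. In particular,

$$\max_j|u_j|^2\le CS^{-2}\log N. \tag{5.7}$$

Let $F_D(x)=\sin^2(Dx/2)/\{D\sin^2(x/2)\}$ be the Fejér kernel. Expanding the square gives

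$$Z:=\|\nabla\hat\xi\|_{D,i}^2-DS^2=\omega^TM\omega,$$

where $M$ is symmetric with zero diagonal and

$$M_{st}=|\xi_s\xi_t|\operatorname{Re}(\chi_s\bar\chi_tz_i^{s-t})F_D(x_{s-t}),\qquad s\ne t.$$

Also,

$$\big|\,\|\nabla u\|_{D,i}-\sqrt D\,\big|\le\min\Big\{\frac{|Z|}{S^2\sqrt D},\ \frac{|Z|^{1/2}}S\Big\}. \tag{5.8}$$

*Part (b).* We have $0\le F_D\le D$ and $\sum_mF_D(x_m)=N$. On the event considered, it follows that

$$\|M\|_F^2\le16ND\sum_t\xi_t^4\le16D\Lambda S^4.$$

By (5.2), $|Z|\le CS^2\sqrt{D\Lambda}\log N$. Moreover $1\le N\sum_t\xi_t^4\le\Lambda S^4$. Now (5.7) and (5.8) give (2.1).

*Part (a).* Condition on the unordered magnitudes $c_1,\dots,c_N$, so that $\sum_ac_a^2=1$. Item $a$ then occupies position $\pi(a)\in\mathbb Z_N$, where $\pi$ is a uniform random bijection. We index $M$ by items and ignore those with $c_a=0$. It suffices to prove the claim with failure probability $C\delta$ when $N\ge1/\delta$, and then to rescale $\delta$.

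*Step 1: the normalization.* Let $|t|$ be the circular distance from $t$ to $0$. Since $|\chi_t|\ge4|t|/N$, at most $\delta N/2+1$ positions have $|\chi_t|<\delta$. The sum of $\xi_t^2$ over these positions has expectation at most $3\delta/2$. By Markov's inequality,

$$\mathbb P(S^2<\delta^2/2)\le3\delta. \tag{5.9}$$

*Step 2: regular and exceptional items.* Fix $D=2^q$, put $T=N/D$, and cut $\mathbb Z_N$ into $D$ blocks of $T$ consecutive positions. For $a\ne b$,

$$|M_{ab}|\le4Dc_ac_b\kappa_{ab},\qquad\kappa_{ab}=\min\{1,\ T^2/|\pi(a)-\pi(b)|^2\}.$$

For a block $I$, let $\kappa_{aI}$ be the largest value of this weight when $\pi(b)$ ranges over $I$. Then $\sum_I\kappa_{aI}\le C$.

For $m\ge0$ define the class $\mathcal C_m=\{a:2^{-m-1}<c_a^2\le2^{-m}\}$ and put $w_m=2^{-m}\#\mathcal C_m$. Then $\sum_mw_m\le2$. For $l\ge0$ put $\lambda_l=\#\mathcal C_{q+l}/D=2^lw_{q+l}$.

An item is *heavy* if $c_a^2>1/D$. An item of $\mathcal C_{q+l}$ is *crowded* if its block contains more than $4\lambda_l+2l$ items of that class. Heavy and crowded items are *exceptional*, and the others are *regular*. In each block, the sum of $c_a^2$ over the regular items is at most

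$$\sum_{l\ge0}2^{-q-l}(4\lambda_l+2l)\le12/D .$$

Hence $D\sum_{b\text{ regular}}c_b^2\kappa_{ab}\le C$ for every $a$.

Let $M^0$ be the restriction of $M$ to pairs of regular items. The last bound gives $\|M^0\|_F^2\le CD$ and $\sum_b|M^0_{ab}|c_b\le Cc_a$. By Schur's test, $\|M^0\|_{op}\le C$.

By symmetry, $Z=\omega^TM^0\omega+\omega^TM^1\omega$, where $M^1_{ab}=0$ for regular $b$ and $|M^1_{ab}|\le2|M_{ab}|$. Thus $\|M^1\|_{2,1}^2\le64DQ_D$, with

$$Q_D=D\sum_ac_a^2\Big(\sum_{b\ne a,\ b\text{ exceptional}}c_b\kappa_{ab}\Big)^2 .$$

Applying (5.2) to $M^0$ and (5.3) to $M^1$ gives, for all $D$ and $i$,

$$|Z|\le C\big\{\sqrt{(1+Q_D)D\log N}+\log N\big\}. \tag{5.10}$$

The next three steps show that

$$\mathbb P\big(\max_DQ_D>C/\delta\big)\le C\delta. \tag{5.11}$$

Write $Q_D\le2(Q_D'+Q''_D+U_D)$. Here $Q'_D$ is defined like $Q_D$, using only the crowded items, and

$$Q''_D=D\sum_{\substack{a,b,b'\text{ distinct}\\ b,b'\text{ heavy}}}c_a^2c_bc_{b'}\kappa_{ab}\kappa_{ab'},\qquad U_D=D\sum_{a\ne b}c_a^2c_b^2\kappa_{ab}.$$

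*Step 3: crowded items.* Fix $a$ and condition on $\pi(a)$. Let $\nu$ be the number of items $b\ne a$ of $\mathcal C_{q+l}$ in a given block. It is hypergeometric with mean at most $\lambda_lN/(N-1)\le8\lambda_l/7$. By (5.4), $\mathbb Ee^\nu\le e^{2\lambda_l}$.

These items can be crowded only if $\nu>\theta:=4\lambda_l+2l-1$. Since $\nu^2\mathbf 1_{\nu>\theta}\le C(e^\nu-1)e^{-\theta/2}$,

$$\mathbb E[\nu^2\mathbf 1_{\nu>\theta}]\le C(e^{2\lambda_l}-1)e^{-2\lambda_l-l}\le C2^lw_{q+l}e^{-l}.$$

Each of these items has $\sqrt D\,c_b\le2^{-l/2}$. Minkowski's inequality over blocks and classes, together with $\sum_I\kappa_{aI}\le C$, gives

$$\mathbb EQ'_D\le C\Big(\sum_{l\ge0}\sqrt{w_{q+l}e^{-l}}\Big)^2\le C\sum_{l\ge0}w_{q+l}e^{-l/2}.$$

Summing over $q$, we get $\mathbb E\sum_DQ'_D\le C$.

*Step 4: pairs of heavy items.* Let $H_D=\sum_{b\text{ heavy}}c_b$, and note that $H_D\le\sqrt D$. For distinct $a,b,b'$ we have $\mathbb E[\kappa_{ab}\kappa_{ab'}]\le C/D^2$. Hence $\mathbb EQ''_D\le CH_D^2/D\le CH_D/\sqrt D$. As $D$ runs over powers of two,

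$$\mathbb E\sum_DQ''_D\le C\sum_bc_b\sum_{D>c_b^{-2}}D^{-1/2}\le C\sum_bc_b^2=C .$$

*Step 5: a maximal inequality.* Summing $\mathbb EU_D$ over $D$ would lose a logarithm, so we argue differently. For $T\in\{1,2,4,\dots,N\}$ let

$$V_T=\frac NT\sum_{a\ne b}c_a^2c_b^2\,\mathbf 1\{|\pi(a)-\pi(b)|\le T\}.$$

Splitting the distances dyadically gives $U_D\le\sum_{l\ge0,\,2^l\le D}4^{1-l}2^lV_{2^lN/D}\le8\max_TV_T$.

Rotate the nested dyadic partitions of $\mathbb Z_N$ by a common uniform shift, independent of $\pi$. Define $V'_T$ like $V_T$, but summing over the pairs that lie in the same block of length $T$. Fix the shift, and reveal which items lie in which block, from coarse to fine. Two items in one block fall in the same half with probability at most $1/2$. So $V'_N,V'_{N/2},\dots,V'_1$ is a nonnegative supermartingale with $V'_N\le1$. Therefore $\mathbb P(\max_TV'_T>v)\le1/v$ for $v>0$.

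Now fix $\pi$ and suppose $V_T>v>4$ for some $T$. Then $T<N/4$. The shifted blocks of length $4T$ separate a pair at distance at most $T$ with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ they separate at most half of the weight in $V_T$. In that case $V'_{4T}\ge V_T/8$. It follows that

$$\mathbb P(\max_TV_T>v)\le2\,\mathbb P(\max_TV'_T>v/8)\le16/v .$$

Together with Steps 3 and 4, this proves (5.11).

*Step 6: conclusion.* Outside an event of probability $C\delta$, (5.9)–(5.11) give $S^2\ge\delta^2/2$ and

$$|Z|\le C\delta^{-1/2}\big(\sqrt{D\log N}+\log N\big)$$

for all $D$ and $i$. Use the first bound in (5.8) when $D\ge\log N$, and the second otherwise. In both cases the result is at most $C\delta^{-5/2}\sqrt{\log N}$. With (5.7), this proves (2.1). ∎

### 5.3 Proof of Theorem 3

In case (a) the $\xi_t$ are i.i.d. and symmetric, and $\mathbb P(\xi=0)=\mathbb P(\epsilon_1=\epsilon_2)^N$. In case (b), changing the signs of both $\epsilon_t$ and $\epsilon_{t+N}$ changes the sign of $\xi_t$ alone. So Proposition 5.1 applies in both cases, with $S^2=4Ns_n^2$. It remains to show that $\Omega_\tau$ occurs whenever $S>0$ and $u=\hat\xi/S$ is $\tau$-white.

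Suppose (3.1) holds. We may assume $k\le N$, since $\ell\le1$. Put $Y_t=X_t-X_{t+N}$ and $\zeta'_t=\zeta_t-\zeta_{t+N}$. Then $\Phi(B)Y_t=\Theta(B)(\xi_t+\zeta'_t)$ for $k<t\le N$. The polynomial

$$\Phi(z)\sum_{t=1}^NY_tz^t-\Theta(z)\sum_{t=1}^N(\xi_t+\zeta'_t)z^t$$

therefore has the form $P_1(z)+z^NP_2(z)$, with $P_1,P_2$ of degree at most $k$. Since $z_j^N=1$, we obtain (2.2) with $s_n\Theta/\sqrt{2\pi}$ in place of $\Theta$ and with $r_j=S^{-1}\sum_t\zeta'_tz_j^t$. By Parseval's identity,

$$\|r\|_2^2=NS^{-2}\sum_{t=1}^N|\zeta'_t|^2\le s_n^{-2}\sum_{t=1}^{2N}|\zeta_t|^2 .$$

Theorem 2 now gives (3.2). ∎

### 5.4 Proof of the corollaries

**Proof of Corollary 3.1** Choose $m$ and $R=\Phi_1/\Theta_1$ that attain the infimum up to a factor of two. Put $\varphi=\psi R\in H^2$. Since $\Phi_1\psi=\Theta_1\varphi$, equation (3.1) holds with order $k+m$, polynomials $\Phi_0\Phi_1$ and $\Theta_0\Theta_1$, and $\zeta=(\varphi-1)(B)\epsilon$.

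The ratio of $f_n$ to the spectrum in (3.2) is $|\varphi|^2$. If $|\log|\varphi|^2|>\eta$ with $\eta\le1$, then $|\varphi-1|\ge\eta/3$. Hence $\ell(|\varphi|^2,1)\le9\|\varphi-1\|^2$. It thus suffices to show that, with the required probability,

$$\frac1{ns_n^2}\sum_{t=1}^{2N}|\zeta_t|^2\le C\delta^{-3}\|\varphi-1\|^2. \tag{5.12}$$

Under (V), $\mathbb E|\zeta_t|^2=\sigma^2\|\varphi-1\|^2$. The weak law of large numbers with bounded weights gives $\mathbb P(s_n^2<\sigma^2/2)\to0$. Markov's inequality then yields (5.12) outside an event of probability $\delta+o(1)$.

Under (S), put $W=\sum_{t=1}^{2N}\epsilon_t^2$. Given the magnitudes $|\epsilon_t|$, the expectation of $\sum_{t\le2N}|\zeta_t|^2$ is at most $\|\varphi-1\|^2W$. So this sum is at most $\|\varphi-1\|^2W/\delta$ with probability at least $1-\delta$.

Next, $\|\xi\|_2^2=W-2\sum_{t=1}^N\epsilon_t\epsilon_{t+N}$. By symmetry and exchangeability,

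$$\mathbb E\Big[W^{-2}\Big(\sum_{t=1}^N\epsilon_t\epsilon_{t+N}\Big)^2;\,W>0\Big]\le\frac N{2N(2N-1)}\le\frac1{2N}.$$

Hence $\|\xi\|_2^2\ge W/2$ outside an event of probability $8/N$. The event of Proposition 5.1(a), already used for $\Omega_\tau$, gives $4Ns_n^2\ge c\delta^2\|\xi\|_2^2$. This proves (5.12). ∎

The following lemma is a standard form of the root-exponential rational approximation discovered by Newman (1964).

**Lemma 5.2** *Let $|a|\le1$ and $0<\gamma<1$. There is a rational function $R$ of degree at most $C\log^2n$, with no pole in the closed unit disk, such that $\varphi(z)=(1-az)^\gamma R(z)$ satisfies $|\varphi|\le1+1/n$ on the disk and $\|\varphi-1\|\le C/n$.*

**Proof of Lemma 5.2** Put $s=1-az$, so that $\operatorname{Re}s\ge0$ and $|s|\le2$. Let $b_i=2^in^{-2}$, and let $I$ be the first index with $b_I\ge4$. We have

$$F(s):=(s+b_0)^{-\gamma}=\int_{b_0}^\infty\frac{\nu(dt)}{s+t},\qquad\nu(dt)=\frac{\sin\pi\gamma}\pi(t-b_0)^{-\gamma}dt .$$

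For $t\in[b_{i-1},b_i)$ with $1\le i\le I$, replace $1/(s+t)$ by $\sum_{m<M}(b_i-t)^m(s+b_i)^{-m-1}$. For $t\ge b_I$, replace it by $\sum_{m<M}(-s)^mt^{-m-1}$. In each case the relative error is at most $2^{-M}$. Integration against $\nu$ gives a rational function $R$ of degree at most $M(I+1)$, with no pole in $\operatorname{Re}s\ge0$.

For fixed $s$ the numbers $1/(s+t)$ lie in one quadrant. Hence $\int|s+t|^{-1}\nu(dt)\le\sqrt2|F(s)|$. Taking $M=\lceil\log_2(2n)\rceil$ gives $|R/F-1|\le1/n$.

Finally, $s^\gamma F(s)=(1+b_0/s)^{-\gamma}$ has modulus at most one and differs from 1 by at most $\min(2,b_0/|s|)$. On the circle, $|s|\ge|\sin((x+\arg a)/2)|$. The squared $L^2$ norm of this difference is therefore at most $Cb_0=C/n^2$. ∎

**Proof of Corollary 3.2** We may assume $J\le n$. Let $g^{(p)}$ be the Taylor polynomial of $g$ of degree $p$. For $p\ge p_0(\beta,L)$ we have $|g-g^{(p)}|\le1/2$ on the disk. Then $g/g^{(p)}$ is holomorphic and bounded by 2, and $\|g/g^{(p)}-1\|\le2\|g-g^{(p)}\|$.

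Take $R=R_1\cdots R_J/g^{(p)}$, where $R_j$ is given by Lemma 5.2 for $(a_j,\gamma_j)$. Its degree is at most $p+CJ\log^2n$, and $\psi R$ is bounded and holomorphic. Telescoping the product gives

$$\|\psi R-1\|\le C\big(\|g-g^{(p)}\|+J/n\big).$$

In the Sobolev case $\|g-g^{(p)}\|\le Lp^{-\beta}$, and we take $p$ of order $(n/\log n)^{1/(2\beta+1)}$. In the analytic case $\|g-g^{(p)}\|\le Le^{-\beta p}$, and we take $p=\max(p_0,\lceil\beta^{-1}\log n\rceil)$. Corollary 3.1 gives the result. ∎

## 6 Proof of Theorem 1

Part (i) is Theorem 3(a) with $\zeta=0$. Part (ii) is a standard application of Fano's inequality.

Let $s=\lfloor k/2\rfloor$, let $G$ be an integer chosen below, and put $w=1/(10sG)$. For $1\le i\le sG$ define

$$y_i=5iw\in(0,1/2],\qquad b_i(x)=\frac{w^2}{w^2+(\cos x-y_i)^2}.$$

Split the indices into $s$ groups of size $G$. A word $v\in\{1,\dots,G\}^s$ selects one index in each group. Let $f_v$ be 1 plus the sum of the selected $b_i$. The spacing of the $y_i$ gives $1\le f_v\le3$. Since $f_v$ is a ratio of positive even trigonometric polynomials of degree at most $k$, it is the spectral density of a causal invertible ARMA$(k,k)$ process.

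*Separation.* The sets $I_i=\{|\cos x-y_i|\le w\}$ are disjoint, and $|I_i|\ge w/2$. On $I_i$ we have $b_i\ge1/2$ and

$$\sum_{j\ne i}b_j\le2\sum_{m\ge1}(5m-1)^{-2}\le1/4 .$$

So $f_v/f_{v'}\ge6/5$ on $I_i$ whenever $v$ selects $i$ and $v'$ does not.

A Hamming ball of radius $s/2$ contains at most $2^sG^{s/2}$ words. Hence there is a set $\mathcal V$ of at least $(\sqrt G/2)^s$ words at mutual distances greater than $s/2$. For distinct $v,v'\in\mathcal V$, each of the sets $\{f_v/f_{v'}\ge6/5\}$ and $\{f_v/f_{v'}\le5/6\}$ has measure at least $1/(40G)$. For any $a>0$, we have $|\log(af_v/f_{v'})|\ge\log(6/5)$ on one of them.

Put $\eta_0=\frac13\log(6/5)$. It follows that a function $\hat f$ can satisfy

$$\bar\ell(\hat f,f_v)<\eta_0^2/(80G) \tag{6.1}$$

for at most one $v\in\mathcal V$.

*Information.* Let $\mathbb P_v$ and $\mathbb P_0$ be the laws of $n$ consecutive values of the centered Gaussian processes with spectral densities $f_v$ and 1. Let $2\pi\Sigma_v$ be the covariance matrix under $\mathbb P_v$. All eigenvalues of $\Sigma_v$ are at least 1, and $\int b_i\le Cw$. Hence

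$$\mathrm{KL}(\mathbb P_v,\mathbb P_0)\le\tfrac12(\operatorname{tr}\Sigma_v-n)=\frac n{4\pi}\int_{-\pi}^\pi(f_v-1)\le C_1n/G .$$

By Fano's inequality, any rule for identifying $v\in\mathcal V$ has maximal error probability at least

$$1-\frac{C_1n/G+\log2}{s\log(\sqrt G/2)}. \tag{6.2}$$

Put $t=n/s$ and $G=\lceil C_2t/\log(et)\rceil$. Since $t/\log(et)\ge\sqrt t/2$, a large numerical $C_2$ ensures that

$$\log(\sqrt G/2)\ge\max\{4\log2,\ \tfrac14\log(et)\},\qquad C_1n/G\le\tfrac1{16}s\log(et).$$

Then (6.2) is at least $1/2$. So for some $v$, (6.1) fails with $\mathbb P_v$-probability at least $1/2$. Since $1/G\ge ck\log(en/k)/n$, this proves (1.3). ∎
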